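\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\begin{frontmatter}

\title{Smoothness and Approximation on Graphs: A Short Proof of the $K$-functional Equivalence with an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang, Li, Li, Feng and Zhou proved that the modulus of smoothness $\omega_r$ of a graph signal is equivalent to a $K$-functional $K_r$, and applied this to over-smoothing in graph convolutional networks. We give a proof of a few lines that $2^{-1/2}K_r\le\omega_r\le 2^rK_r$ for every graph, every order $r$ and every scale. It uses Parseval's identity, Jensen's inequality and one trigonometric integral, which is bounded by completing a square. No Jackson or Bernstein-type inequality is needed, and there is no division into ranges of the scale. The lower constant, which originally depended on the order and on the spectrum, becomes absolute. Jackson's inequality on graphs follows with a smaller constant, and the lower bound for approximation by graph convolutional networks is recovered.
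\end{abstract}

\end{frontmatter}

\section{Introduction}

Graph Convolutional Networks (GCNs) \cite{KW} learn from data on a graph by alternating a graph filter with a pointwise nonlinearity. When many layers are stacked, the output tends to lose its high frequencies. This effect, called over-smoothing, was related to Laplacian smoothing by Li, Han and Wu \cite{LHW}. Oono and Suzuki \cite{OS} and Cai and Wang \cite{CW} proved exponential rates for it.

Approximation theory describes which target signals such an output must miss. Pesenson and Pesenson \cite{PP} studied approximation on graphs through the Schr\"odinger group of the Laplacian. Huang et al.\ \cite{HZHY} proved Jackson and Bernstein inequalities for a modulus of smoothness $\omega_r$ defined by graph translations. Yang et al.\ \cite{YLLFZ} then considered the corresponding $K$-functional. Their main theorem \cite[Theorem~1]{YLLFZ} states that
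\begin{equation}\label{eq:source}
C_1K_r(f,t)\le\omega_r(f,t)\le 2^rK_r(f,t),\qquad t>0.
\end{equation}
The difficulty is in the left inequality. Its proof in \cite{YLLFZ} uses the Jackson inequality of \cite{HZHY}, two further lemmas, a scaling property of $\omega_r$, and three ranges of $t$. The resulting $C_1$ depends on $r$ and on the largest ratio of consecutive positive eigenvalues of the Laplacian.

Equivalences of this kind have a long history. The classical method of iterated Steklov means \cite{BB,JS} applies to translation groups in Banach spaces, and already yields \eqref{eq:source} with $C_1$ depending only on $r$. A second method combines a Jackson inequality with a Nikolskii--Stechkin inequality; it is followed in \cite{ACIS,KR} and in \cite{YLLFZ}. The work closest to ours compares Euclidean moduli of smoothness with the Fourier transform weighted by a power of $\min\{1,t|\xi|\}$; see Gioev \cite{Gi}, Bray and Pinsky \cite{BP1,BP2}, and Gorbachev and Tikhonov \cite{GT}. We borrow this weight, and also its splitting by a sharp frequency cutoff, which appears in \cite[Section~2]{GT}. Averaging over the step of a difference is an old device too, used for example by Chernykh \cite{Ch}.

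Our contributions are the following.
\begin{itemize}
\item A short proof: we bound the averaged multiplier in one line, with constant $1$, for all frequencies at once. The left inequality of \eqref{eq:source} then becomes a single chain of estimates, with no result from approximation theory as input.
\item An absolute constant: the proof gives $C_1=2^{-1/2}$ for every order and every positive semi-definite Laplacian.
\item Jackson's inequality as a consequence: the same chain lowers the constant $\frac4\pi(r+3)^r(r+1)$ of \cite{HZHY} to $2^r$.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} contains the whole proof of \eqref{eq:source}. Section~\ref{sec:gcn} derives the application to GCNs, and Section~\ref{sec:conclusion} compares the argument with the earlier ones.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Graph Signals}

A signal on a graph with $N$ vertices is a vector $f\in\mathbb{C}^N$. Throughout, $\bL\in\mathbb{R}^{N\times N}$ is any symmetric positive semi-definite matrix. The main examples are the combinatorial and normalized Laplacians of a weighted undirected graph, which need not be connected.

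Let $\bu_1,\dots,\bu_N$ be orthonormal eigenvectors of $\bL$ with eigenvalues $0\le\lambda_1\le\dots\le\lambda_N$, and write $f=\sum_j\hat f(j)\bu_j$. For any function $\varphi$ on the spectrum, Parseval's identity reads
\begin{equation}\label{eq:parseval}
\|\varphi(\bL)f\|_2^2=\sum_{j=1}^N|\varphi(\lambda_j)|^2|\hat f(j)|^2 .
\end{equation}
The distance from $f$ to $\operatorname{span}(\bu_1,\dots,\bu_n)$ is $E_n(f)=\big(\sum_{j>n}|\hat f(j)|^2\big)^{1/2}$.

\subsection{Moduli of Smoothness and $K$-functionals}

Let $r\ge1$ be an integer and $t>0$. As in \cite{HZHY,YLLFZ}, put $\mathbf{T}_s=e^{is\sqrt{\bL}}$ and $\triangle_s^r=(\mathbf{T}_s-\mathbf{I})^r$, and define
\begin{align*}
\omega_r(f,t)&=\sup_{|s|\le t}\|\triangle_s^rf\|_2,\\
K_r(f,t)&=\min_{g\in\mathbb{C}^N}\Big\{\|f-g\|_2+(t/2)^r\|\bL^{r/2}g\|_2\Big\}.
\end{align*}
Since $|e^{i\theta}-1|=2|\sin(\theta/2)|$, identity \eqref{eq:parseval} gives
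\begin{equation}\label{eq:diff}
\|\triangle_s^rf\|_2^2=\sum_{j=1}^N\Big(2\sin\frac{s\sqrt{\lambda_j}}{2}\Big)^{2r}|\hat f(j)|^2 .
\end{equation}

\section{Equivalence of the $K$-functional and the modulus on the graph}\label{sec:main}

The multiplier in \eqref{eq:diff} has zeros, so a single step $s$ may miss some high frequencies. The following lemma shows that the average over the steps misses none.

\begin{lemma}\label{lem:sine}
For $x\ge0$ and every integer $r\ge1$,
\[
\int_0^1(2\sin ux)^{2r}\,du\ge\min\{1,x^{2r}\}.
\]
\end{lemma}

\begin{proof}
Write $\sin x=qx$ with $|q|\le1$, taking $q=1$ at $x=0$. Since $2q\cos x\le q^2+\cos^2x$ and $\cos^2x=1-q^2x^2$,
\[
\int_0^1(2\sin ux)^2\,du=2-2q\cos x\ge(1-q^2)+q^2x^2\ge\min\{1,x^2\},
\]
the last step because $(1-q^2)+q^2x^2$ is a convex combination of $1$ and $x^2$. Now raise to the power $r$ and use Jensen's inequality $\int_0^1\phi^r\ge\big(\int_0^1\phi\big)^r$ for $\phi\ge0$.
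\end{proof}

We can now prove \eqref{eq:source} with $C_1=2^{-1/2}$.

\begin{theorem}\label{thm:main}
For every $f\in\mathbb{C}^N$, every integer $r\ge1$ and every $t>0$,
\[
2^{-1/2}K_r(f,t)\le\omega_r(f,t)\le2^rK_r(f,t).
\]
\end{theorem}

\begin{proof}
The upper bound is the usual one. For $|s|\le t$ we have $|2\sin(s\sqrt{\lambda_j}/2)|\le\min\{2,t\sqrt{\lambda_j}\}$. Hence, by \eqref{eq:diff}, every $g\in\mathbb{C}^N$ satisfies
\[
\|\triangle_s^rf\|_2\le\|\triangle_s^r(f-g)\|_2+\|\triangle_s^rg\|_2\le2^r\|f-g\|_2+t^r\|\bL^{r/2}g\|_2 .
\]
Take the supremum over $s$ and the minimum over $g$.

For the lower bound, put $x_j=t\sqrt{\lambda_j}/2$ and $g=\sum_{x_j\le1}\hat f(j)\bu_j$. By \eqref{eq:diff} and Lemma~\ref{lem:sine},
\begin{align}
\omega_r(f,t)^2\ge\int_0^1\|\triangle_{ut}^rf\|_2^2\,du
&\ge\sum_{j=1}^N\min\{1,x_j^{2r}\}\,|\hat f(j)|^2\label{eq:chain}\\
&=\|f-g\|_2^2+(t/2)^{2r}\|\bL^{r/2}g\|_2^2\ge\tfrac12K_r(f,t)^2.\notag
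\end{align}
The equality is \eqref{eq:parseval}, and the last step is $a^2+b^2\ge\frac12(a+b)^2$.
\end{proof}

\noindent{\bf Remark 1:} The constant $2^r$ is attained. If $f=\bu_j$ and $t\sqrt{\lambda_j}\ge\pi$, then $\omega_r(f,t)=2^r$, while $g=0$ shows that $K_r(f,t)\le1$. We do not claim that $2^{-1/2}$ is optimal.

\medskip
The Jackson inequality used as an input in \cite{YLLFZ} can be read off from \eqref{eq:chain}.

\begin{corollary}\label{cor:jackson}
If $1\le n<N$ and $\lambda_{n+1}>0$, then
\[
E_n(f)\le\omega_r\big(f,2\lambda_{n+1}^{-1/2}\big)
\qquad\text{and}\qquad
E_n(f)\le2^r\omega_r\big(f,\lambda_{n+1}^{-1/2}\big).
\]
\end{corollary}

\begin{proof}
Keep only the terms $j>n$ of the sum in \eqref{eq:chain}. They have $x_j\ge1$ when $t=2\lambda_{n+1}^{-1/2}$, and $x_j\ge\frac12$ when $t=\lambda_{n+1}^{-1/2}$.
\end{proof}

As $\omega_r(f,t)$ is nondecreasing in $t$, it follows that $E_n(f)\le2^r\omega_r(f,\lambda_n^{-1/2})$ whenever $\lambda_n>0$. This is \cite[Lemma~1]{YLLFZ}, quoted there from \cite{HZHY}, with $2^r$ in place of $\frac4\pi(r+3)^r(r+1)$.

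For a signal $\bF=(f_1,\dots,f_m)\in\mathbb{C}^{N\times m}$ with $m$ channels, set
\[
\mathcal{W}_r(\bF,t;\bL)=\sum_{j=1}^m\omega_r(f_j,t),\qquad
\mathcal{K}_r(\bF,t;\bL)=\sum_{j=1}^mK_r(f_j,t).
\]
The second quantity equals the joint infimum used in \cite{YLLFZ}, because each channel is minimized separately. Summing Theorem~\ref{thm:main} over the channels gives \cite[Theorem~2]{YLLFZ}, again with an absolute lower constant.

\begin{theorem}\label{thm:matrix}
For every symmetric positive semi-definite $\bL$, every $\bF\in\mathbb{C}^{N\times m}$, every integer $r\ge1$ and every $t>0$,
\[
2^{-1/2}\mathcal{K}_r(\bF,t;\bL)\le\mathcal{W}_r(\bF,t;\bL)\le2^r\mathcal{K}_r(\bF,t;\bL).
\]
\end{theorem}

\section{A lower bound for approximation by GCNs}\label{sec:gcn}

For completeness we derive the two estimates for GCNs in \cite[Theorems~3 and~4]{YLLFZ}. Nothing here is needed for Section~\ref{sec:main}. Consider the network
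\begin{equation}\label{eq:gcn}
\bF^{(k)}=\sigma\big(\bH\bF^{(k-1)}\bW^{(k-1)}\big)\in\mathbb{R}^{N\times m_k},\qquad k=1,\dots,K,
\end{equation}
where $\sigma(x)=\max\{x,0\}$ acts entrywise. We assume that $\bH$ is real symmetric and has a unit eigenvector $\bh_1$ with nonnegative entries. We also assume that each weight matrix has operator norm at most $1$, which holds if its Frobenius norm $\|\cdot\|_F$ is at most $1$.

Let $\bP=\mathbf{I}-\bh_1\bh_1^\top$, and let $\mu$ be the operator norm of $\bH$ on $\bh_1^\perp$. The high-frequency energy of $\bF$ is $\|\bP\bF\|_F^2$. Its decay is a case of \cite[Theorem~1]{OS}, and the Lipschitz argument below has a counterpart for the Dirichlet energy in \cite{CW}.

\begin{theorem}\label{thm:decay}
The output of \eqref{eq:gcn} satisfies $\|\bP\bF^{(K)}\|_F\le\mu^K\|\bF^{(0)}\|_F$.
\end{theorem}

\begin{proof}
Let $f\in\mathbb{R}^N$ and $c=\langle f,\bh_1\rangle$. Since $\sigma(c\bh_1)=\sigma(c)\bh_1$ and $\sigma$ is $1$-Lipschitz,
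\[
\|\bP\sigma(f)\|_2\le\|\sigma(f)-\sigma(c\bh_1)\|_2\le\|f-c\bh_1\|_2=\|\bP f\|_2 .
\]
Applying this to each column and using $\bP\bH=\bH\bP$, we get
\[
\|\bP\bF^{(k)}\|_F\le\|\bH\bP\bF^{(k-1)}\bW^{(k-1)}\|_F\le\mu\|\bP\bF^{(k-1)}\|_F .
\]
Iterating over $k$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\tilde\bH$ be real symmetric positive semi-definite, with $\tilde\bH\bh_1=0$ and with eigenvalues at most $\tilde\mu$. Let $\bF$ be a target signal with $m=m_K$ channels. For every integer $r\ge1$ and every $t>0$,
\[
\|\bF-\bF^{(K)}\|_F\ge2^{-r}m^{-1/2}\mathcal{W}_r(\bF,t;\tilde\bH)-(t/2)^r\tilde\mu^{r/2}\mu^K\|\bF^{(0)}\|_F .
\]
If $\mu<1$, the last term tends to $0$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Use the columns of $\bF^{(K)}$ as competitors in $\mathcal{K}_r$. Theorem~\ref{thm:matrix} and the Cauchy--Schwarz inequality give
\[
2^{-r}m^{-1/2}\mathcal{W}_r(\bF,t;\tilde\bH)\le\|\bF-\bF^{(K)}\|_F+(t/2)^r\|\tilde\bH^{r/2}\bF^{(K)}\|_F .
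\]
Since $\tilde\bH^{r/2}=\tilde\bH^{r/2}\bP$, Theorem~\ref{thm:decay} bounds the last norm by $\tilde\mu^{r/2}\mu^K\|\bF^{(0)}\|_F$.
\end{proof}

\noindent{\bf Remark 2:} The hypothesis $r\ge1$ is needed, so the case $r=0$ stated in \cite[Corollary~1]{YLLFZ} has to be excluded. Take $N\ge2$, one channel, all weights equal to $1$, $\bH=\bh_1\bh_1^\top$ and $\bF=\bF^{(0)}=\bh_1$. Then $\bF^{(K)}=\bF$ and $\mu=0$. With $\omega_0(f,t)=\|f\|_2$, the bound for $r=0$ would read $0\ge1$.

\section{Conclusion and Discussion}\label{sec:conclusion}

The nontrivial half of \eqref{eq:source} consists of Lemma~\ref{lem:sine} and the chain \eqref{eq:chain}. We close by recording what this saves over each earlier method.

\begin{enumerate}
\item Jackson and Nikolskii--Stechkin inequalities. In \cite{ACIS,KR,YLLFZ}, the terms $\|f-g\|_2$ and $\|\bL^{r/2}g\|_2$, or their analogues, are estimated by two separate results. In \eqref{eq:chain} they are the two parts of one sum and are estimated together. Since the cutoff is placed at $4/t^2$, whether or not this is an eigenvalue, gaps in the spectrum play no role.

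\item Steklov means. In the present notation, the classical proof \cite{BB,JS} takes
\[
g=\sum_{k=1}^r(-1)^{k+1}\binom rk\int_{[0,1]^r}\mathbf{T}_{kt(u_1+\dots+u_r)/r}f\,du_1\cdots du_r .
\]
It identifies $f-g$ with an average of $r$-th differences, and computes $\bL^{r/2}g$ by $r$ integrations in each term. This gives $C_1^{-1}=1+(r/2)^r\sum_{k=1}^r\binom rk k^{-r}$, which grows faster than exponentially in $r$. Our proof evaluates one scalar integral and reaches all orders by Jensen's inequality. On the other hand, it is confined to the $2$-norm, which is the setting of \eqref{eq:source}, whereas Steklov means work in Banach spaces.

\item Weighted Fourier estimates. Up to an unspecified constant, the case $r=1$ of Lemma~\ref{lem:sine} is the case $\alpha=\frac12$ of the estimate $1-j_\alpha(x)\asymp\min\{1,x^2\}$ for normalized Bessel functions, which Bray and Pinsky \cite{BP2} prove from Mehler's formula. Gorbachev and Tikhonov \cite{GT} deduce their weighted estimates from known $K$-functional equivalences. Here completing a square replaces both inputs. It also gives the constant $1$, which is unchanged by taking $r$-th powers, and this is why $C_1$ does not depend on $r$.
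\end{enumerate}

\begin{thebibliography}{99}

\bibitem{KW} T.~N. Kipf, M. Welling, Semi-supervised classification with graph convolutional networks, ICLR, 2017.

\bibitem{LHW} Q. Li, Z. Han, X.-M. Wu, Deeper insights into graph convolutional networks for semi-supervised learning, AAAI, 2018.

\bibitem{OS} K. Oono, T. Suzuki, Graph neural networks exponentially lose expressive power for node classification, ICLR, 2020; arXiv:1905.10947.

\bibitem{CW} C. Cai, Y. Wang, A note on over-smoothing for graph neural networks, arXiv:2006.13318.

\bibitem{PP} I.~Z. Pesenson, M.~Z. Pesenson, Sampling, filtering and sparse approximations on combinatorial graphs, J. Fourier Anal. Appl. 16 (2010); arXiv:1111.5899.

\bibitem{HZHY} C. Huang, Q. Zhang, J. Huang, L. Yang, Approximation theorems on graphs, J. Approx. Theory 270 (2021).

\bibitem{YLLFZ} G. Yang, J. Li, M. Li, H. Feng, D.-X. Zhou, Bridging smoothness and approximation: theoretical insights into over-smoothing in graph neural networks, arXiv:2407.01281.

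\bibitem{BB} P.~L. Butzer, H. Berens, Semi-Groups of Operators and Approximation, Springer, 1967.

\bibitem{JS} H. Johnen, K. Scherer, On the equivalence of the $K$-functional and moduli of continuity and some applications, in: Constructive Theory of Functions of Several Variables, Springer, 1977, pp.~119--140.

\bibitem{ACIS} F.~G. Abdullayev, S.~O. Chaichenko, M. Imash kyzy, A.~L. Shidlich, Direct and inverse theorems of approximation of functions in weighted Orlicz type spaces with variable exponent, arXiv:1905.11389.

\bibitem{KR} V. Kumar, M. Ruzhansky, A note on $K$-functional, modulus of smoothness, Jackson theorem and Nikolskii--Stechkin inequality on Damek--Ricci spaces, arXiv:2005.01413.

\bibitem{Gi} D. Gioev, Moduli of continuity and average decay of Fourier transforms: two-sided estimates, arXiv:math/0212254.

\bibitem{BP1} W.~O. Bray, M.~A. Pinsky, Growth properties of Fourier transforms via moduli of continuity, J. Funct. Anal. 255 (2008) 2265--2285.

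\bibitem{BP2} W.~O. Bray, M.~A. Pinsky, Growth properties of Fourier transforms, arXiv:0910.1115.

\bibitem{GT} D. Gorbachev, S. Tikhonov, Moduli of smoothness and growth properties of Fourier transforms: two-sided estimates, arXiv:1204.4392.

\bibitem{Ch} N.~I. Chernykh, On the best approximation of periodic functions by trigonometric polynomials in $L_2$, Mat. Zametki 2 (1967) 513--522.

\end{thebibliography}
\end{document}
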